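# Lossless Transformer Depth Up-Scaling: A Unique-Factorization Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth up-scaling initializes a deep Transformer from a trained shallow one. Stacking preserves the base function only approximately, while the known exact methods insert blocks that compute nothing. We prove that there is no other exact method. Consider bias-free pre-norm Transformers with RMSNorm, causal softmax attention and SwiGLU-type feed-forward sublayers. Suppose that a model of any depth, and of equal or greater width, reproduces the terminal states of a base model on an open set of inputs. Then it consists of the base sublayers in their original order, together with sublayers whose branches vanish on the base state space. This holds for all weights of both models, with no genericity assumption. In particular, the non-identity sublayers generate a free monoid, and the function of a Transformer determines its depth and all of its hidden states. The proof freezes the gates of the first sublayer using the Ax–Schanuel theorem. It then continues the network to complex inputs at which the first sublayer diverges and every later update stays bounded.

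## 1 Introduction

Progressive training needs a rule that turns a shallow checkpoint into a deeper one without damaging it. Two families of rules are in use. The first copies trained layers, by concatenation or by in-place stacking (Du et al., 2024). All new layers take part in the computation, but the function changes. The second inserts blocks whose outputs are zero or cancel (Shen et al., 2022; Gesmundo & Maile, 2023; Wang et al., 2024; Wu et al., 2024). The function is preserved, but the new layers start idle.

Anonymous (2027) narrows the gap between the two families. Reading a pre-norm Transformer as an Euler scheme, that paper shows that scaled stacking has error $\mathcal O(L^{-1})$ when the $L$ residuals have size $\mathcal O(L^{-1})$. It is natural to ask whether a better refinement can close the gap. Can the work of a layer be shared exactly among several layers, perhaps using new weights, more heads, or extra width as scratch space? In networks without normalization this is often possible (Wei et al., 2016). Recent analyses of exact growth study particular insertion mechanisms (Liu et al., 2026; Lok, 2026), but do not determine whether others exist.

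This is a question of identifiability. Fefferman (1994) recovered generic deep tanh networks from their complex singularities, and Vlačić & Bölcskei (2021) removed the genericity assumption for such networks. Results for ReLU networks hold under generic conditions (Phuong & Lampert, 2020; Rolnick & Kording, 2020). For attention, Tran et al. (2025) treat a single multi-head layer. Henry et al. (2025) describe the generic fibers of deep attention without softmax, and leave the deep softmax case as a conjecture.

A theorem about pairs of generic models would not answer our question, because grown models are built from copied, zero and cancelling weights. We need a theorem that compares different depths and has no exceptional set. To our knowledge, none was available for Transformers.

**Contributions.**

1. We classify all lossless up-scalings of bias-free pre-norm Transformers, including simultaneous growth in depth and width. Each is the base model padded with idle sublayers (Theorem 1). At equal width, every Transformer factors uniquely into sublayers.
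2. We give a method for recovering the first sublayer of a network while assuming nothing about the weights after it (Proposition 1).
3. We extend the conclusion to models compared through next-token predictions, on finitely many inputs, or up to a small error (Corollaries 2 and 3).

## 2 Background

**Pre-Norm Transformer Sublayers**

Fix a context length $T\ge1$. A hidden state of width $d$ is $X=(x_1,\dots,x_T)\in(\mathbb R^d)^T$. After rescaling coordinates and absorbing the learned gains into the weights, RMSNorm acts on each token by
$$N(x)=\frac{x}{\sqrt{x\cdot x+\varepsilon}},$$
where $\varepsilon>0$ is fixed throughout. A *sublayer* with *branch* $F$ is the map
$$S_F(X)=X+F(N(X)).$$
A *Transformer* is a finite composition of sublayers. Each branch is of one of two types, and the types may occur in any order.

An *attention branch* has the form
$$F(U)_i=\sum_{h=1}^H B_h\sum_{j\le i}\pi^h_{ij}(U)\,u_j,\qquad \pi^h_{ij}(U)=\frac{\exp(u_i^\top A_{h,i-j}u_j)}{\sum_{k\le i}\exp(u_i^\top A_{h,i-k}u_k)}. \tag{1}$$
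The number of heads and the real matrices $A_{h,n}$ and $B_h$ are arbitrary. This covers multi-head and grouped-query attention, with or without rotary position embeddings.

**Definition 1 (Gated map).** A *gate* is a ratio of finite sums
$$\gamma(u)=\frac{\sum_k\alpha_ke^{q_k(u)}}{\sum_k\beta_ke^{q'_k(u)}},\qquad \alpha_k\in\mathbb R,\quad\beta_k>0,$$
whose *exponents* $q_k,q'_k$ are real polynomials vanishing at $0$. A *gated map* is a finite sum $f(u)=\sum_a\gamma_a(u)P_a(u)$, where the $\gamma_a$ are gates and the $P_a$ are real vector-valued polynomials.

A *feed-forward branch* is $F(U)_i=f(u_i)$, where $f$ is a gated map with $P_a(0)=0$ for all $a$. A SwiGLU neuron $v\,(a\cdot u)(b\cdot u)/(1+e^{-a\cdot u})$ has this form. So do SiLU and tanh-form GELU neurons, their GLU variants, and softmax mixtures of these. The class therefore contains the LLaMA architecture at every size. Bias-free LayerNorm is covered by working in the subspace of centered states.

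Every Transformer is real-analytic and differs from the identity by a bounded map.

**Lossless Up-Scaling**

Anonymous (2027) measures an up-scaling by its terminal-state error. We study the case of zero error, and also allow the width to grow. Let $\iota:\mathbb R^d\to\mathbb R^{d'}$ be a linear isometry, applied to each token. Pure depth growth has $\iota=\mathrm{id}$. The coordinate duplication used for width growth (Wang et al., 2024; Samragh et al., 2024) is also an isometry in our normalization.

**Definition 2 (Lossless up-scaling).** A Transformer $\Psi$ of width $d'$ is a *lossless up-scaling* of a Transformer $\Phi$ of width $d$ if $\Psi(\iota X)=\iota\Phi(X)$ for all $X$ in some nonempty open subset of $(\mathbb R^d)^T$.

The open set may be an arbitrarily small neighborhood of one embedded prompt. Function preservation in the sense of Chen et al. (2016) requires the identity for all inputs. No relation is assumed between the depths, head counts or feed-forward sizes of the two models.

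## 3 Rigidity of Depth Up-Scaling for Transformers

### 3.1 Unique Factorization

Zero branches of the base model can be deleted without changing its function, so we assume that it has none.

**Theorem 1 (Classification of lossless up-scalings).** *Let $\Phi=S_{F_L}\circ\dots\circ S_{F_1}$ with all $F_\ell\neq0$, and let $\Psi=S_{G_K}\circ\dots\circ S_{G_1}$. Then $\Psi$ is a lossless up-scaling of $\Phi$ if and only if there are indices $k_1<\dots<k_L$ such that*
$$G_{k_\ell}\circ\iota=\iota\circ F_\ell\quad(\ell=1,\dots,L),\qquad G_k\circ\iota=0\quad\text{for every other }k.$$

Thus the grown model reproduces every intermediate state of the base model. It cannot write into its extra coordinates and erase them later, and no sequence of sublayers can undo a nonzero one.

**Corollary 1 (Unique factorization).** *At any fixed width, the non-identity sublayers freely generate a monoid. That is, two compositions of them are equal only if they have the same factors in the same order. For a Transformer $\Phi\ne\mathrm{id}$, it follows that:*

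1. *Concatenation, and stacking with any nonzero residual scales, are not lossless for any growth-factor $M\ge2$.*
2. *No Transformer with fewer nonzero branches computes $\Phi$, however many heads or neurons it has.*
3. *A Transformer looped $M$ times computes $\Phi$ only if the list of factors of $\Phi$ is already an $M$-fold repetition.*

In particular, every parameter symmetry of a deep Transformer is made of symmetries of single sublayers and insertions or deletions of identities.

### 3.2 Recovering the First Sublayer

If the first $T-1$ tokens are fixed, causality makes each sublayer act on the last token by $y\mapsto y+h(N(y))$ for a gated map $h$. We call any finite, possibly empty, composition of such maps a *tail*.

Let $f$ and $g$ be gated maps on the same space. Their exponents generate a finitely generated torsion-free abelian group. Choose a $\mathbb Z$-basis $p=(p_1,\dots,p_r)$ of this group. Replacing each $e^{p_j(u)}$ by an independent variable $z_j$ gives the *frozen forms* $\hat f(u,z)$ and $\hat g(u,z)$, which satisfy
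$$f(u)=\hat f\big(u,e^{p(u)}\big),\qquad g(u)=\hat g\big(u,e^{p(u)}\big).$$
They are polynomials in $u$. Their coefficients are real rational functions of $z$, with denominators that are positive on $(0,\infty)^r$.

**Proposition 1 (First-sublayer recovery).** *Let $V$ be a nonzero subspace of $\mathbb R^n$. Let $f,g:V\to\mathbb R^n$ be gated maps whose frozen forms both depend on $u$, and let $\Theta,\Theta'$ be tails on $\mathbb R^n$. If*
$$\Theta\big(x+f(N(x))\big)=\Theta'\big(x+g(N(x))\big)\qquad\text{for all }x\in V, \tag{2}$$
*then $\hat f-\hat g$ is a constant vector.*

The proof has two parts. On real inputs $N(x)$ lies in the unit ball, but near the complex quadric $x\cdot x=-\varepsilon$ it takes arbitrarily large real values. There a frozen first sublayer makes the state large and almost real. Each later sublayer normalizes this state and adds only a bounded vector. The divergent part of the output therefore belongs to the first sublayer alone.

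The second part shows that (2) remains true when the gates are frozen. This step is needed because an unfrozen branch, such as $2\,\mathrm{SiLU}(u)-\mathrm{SiLU}(2u)$, may decay at infinity. By Ax's theorem, the only possible obstruction is a rational linear relation between first-sublayer exponents and later exponents. The same complex inputs rule this out, since they make the former diverge and keep the latter bounded.

### 3.3 Predictions, Finite Tests and Small Errors

The hidden states need not be observed. A readout matrix $W$ gives the prediction $\mathrm{softmax}(WN(\Phi(X)_i))$ at position $i$. Call $W$ *faithful* if $Wv$ is a multiple of the all-ones vector only for $v=0$. Almost every readout is faithful when the vocabulary is larger than the width.

**Corollary 2 (Prediction criterion).** *Give $\Phi$ any readout and $\Psi$ any faithful readout. If their predictions on $X$ and $\iota X$ agree at all positions for an open set of inputs $X$, then $\Psi$ is a lossless up-scaling of $\Phi$.*

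Now fix $\iota$ and two architectures built from (1) and the activations listed in Section 2. Let $P$ be their total number of weights. An *alignment* is an order-preserving partial matching between the lists $(\iota\circ F_\ell)_\ell$ and $(G_k\circ\iota)_k$. Its *cost* is the sum of the squared distances between matched branches and the squared norms of unmatched branches. Norms are taken in $L^2$ of the product of $T$ unit balls.

**Corollary 3 (Finite tests and stability).**

1. *Almost every choice of $P+1$ inputs has the following property, simultaneously for all weights: if $\Psi\circ\iota$ and $\iota\circ\Phi$ agree on these inputs, then the up-scaling is lossless.*
2. *For every ball $\mathcal B$ of inputs and every bounded set of weights, there are $C,\alpha>0$ such that, for all weights in this set, some alignment has cost at most*
$$C\left(\int_{\mathcal B}\|\Psi(\iota X)-\iota\Phi(X)\|^2\,\mathrm dX\right)^{\alpha}.$$

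The first statement uses the dimension count of Sontag (2002). It implies that a student which fits a teacher exactly on $P+1$ random soft prompts has recovered each of the teacher's sublayers.

## 4 Examples and Other Architectures

The following examples show the role of each architectural hypothesis. Subscripts here denote coordinates.

**Example 1 (Exact splittings outside the class).**

- *No normalization.* The maps $x\mapsto x+a\,\mathrm{SiLU}(x_1)e_2$ compose by adding their parameters $a$. Scaled stacking is then exact.
- *$\varepsilon=0$.* The branch $a(\mathrm{SiLU}(u)-\mathrm{SiLU}(-u))=au$ gives the map $x\mapsto x+ax/\|x\|$. For $a>0$, these maps also compose additively.
- *Biases.* A constant branch $b$ splits into two constant branches $b/2$.
- *ReLU.* The sublayers with branches $\mathrm{ReLU}(u_1)e_1$ and $-\mathrm{ReLU}(-u_1)e_1$ preserve the sign of $x_1$. Their composition is the single sublayer with branch $u_1e_1$.

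In the last example, each input is still moved by at most one of the two sublayers. On the first token this is a general fact, and it extends to models such as Qwen3 and its mixture-of-experts variants.

**Corollary 4 (First-token rigidity).** *Allow any causal attention weights that sum to one, including those produced by QK-normalization. Also allow bias-free ReLU neurons, and top-$k$ mixtures of experts with linear routers, softmax or sigmoid gates, and ties broken by index. Suppose that $\Psi\circ\iota=\iota\circ\Phi$ on an open set $\mathcal U$. Then, on a dense open subset of $\mathcal U$, the first token visits the same sequence of states in both models, after identification by $\iota$ and deletion of consecutive repetitions.*

## 5 Conclusions

The function of a bias-free pre-norm Transformer determines its sublayers. Exact depth growth is therefore possible only by inserting idle sublayers, even when the width also grows. Any rule that puts the added depth to work at initialization must change the function. For such rules, approximate consistency of the kind proved by Anonymous (2027) cannot be strengthened to exact preservation.

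## 6 Discussions

The ODE view treats a layer as a time step that can be subdivided (Anonymous, 2027; Chen et al., 2026). By Corollary 1, the subdivision is never exact. Indeed, the identity is the only Transformer that has a Transformer as an $M$-th root for every $M$. Very accurate subdivisions remain possible. The constants in Corollary 3 are not explicit, and they depend on the depths and on $\varepsilon$.

Analytic continuation was introduced to this subject by Fefferman (1994). Lemma 3 below is a standard form of the structure theorem for elementary functions (Risch, 1979), and Lemma 5 is a causal variant of the head-independence theorem of Tran et al. (2025). Freeness under composition is known for some groups of elementary functions of one variable (White, 1988; Panazzolo, 2018). The new steps here are the use of normalization to bound an arbitrary tail, and the freezing argument that this bound makes possible.

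Several cases remain open. We do not treat biases or the error-function form of GELU. For QK-normalization and hard routing we prove only the first-token statement. Finally, our inputs are real vectors, and agreement on sequences of vocabulary tokens alone is a weaker hypothesis.

## A Theoretical Analysis

### A.1 Continuation Beyond the Unit Ball

In Sections A.1 and A.2, the objects $V,f,g,\Theta,\Theta'$ are as in Proposition 1. For $x\in V$ and $z\in(0,\infty)^r$, the *frozen computation* sets $u=N(x)$ and feeds
$$Y=x+\hat f(u,z),\qquad Y'=x+\hat g(u,z) \tag{3}$$
to $\Theta$ and $\Theta'$, respectively. Only the first sublayers are frozen. The gates of the tails are evaluated as usual.

Extend the dot product bilinearly to $\mathbb C^n$. For a tail with gated maps $h_1,h_2,\dots$, a *run* from $y_0\in\mathbb C^n$ is a sequence
$$y_k=y_{k-1}+h_k(v_k),\qquad v_k=y_{k-1}/s_k,\qquad s_k^2=y_{k-1}\cdot y_{k-1}+\varepsilon,$$
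in which either square root may be chosen at each step. The run is *defined* if no $s_k$ and no gate denominator vanishes. From a real point, every run is real and all radicands and gate denominators are positive, whichever signs are chosen.

Call $(w,z)$ *admissible* if $w\in V$ is a unit vector, $z\in(0,\infty)^r$, and the parts of $\hat f$ and $\hat g$ of highest degree in $u$ are both nonzero at $(w,z)$. Admissible pairs are dense. For $t>1$, put
$$s(t)=i\sqrt{\frac{\varepsilon}{t^2-1}},\qquad x(t)=s(t)\,t\,w,\qquad u(t)=tw. \tag{4}$$
Then $s(t)^2=x(t)\cdot x(t)+\varepsilon$ and $u(t)=x(t)/s(t)$. Moreover, $x(t)$ stays bounded as $t\to\infty$. Let $Y(t)$ and $Y'(t)$ be given by (3) at these values.

**Lemma 1 (Bounded tails).** *Let $(w,z)$ be admissible. For all large $t$, every run of $\Theta$ from $Y(t)$ and of $\Theta'$ from $Y'(t)$ is defined. Along these runs, all $v_k$ and all $y_k-y_0$ stay bounded as $t\to\infty$.*

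*Proof.* Since $\hat f$ depends on $u$, we have $Y(t)=t^a(v+o(1))$ with $a\ge1$ and $v$ real and nonzero. Suppose that $y_{k-1}$ has this form. Then $s_k=\pm t^a(\|v\|+o(1))$ is nonzero, and $v_k$ is within $o(1)$ of one of the real points $\pm v/\|v\|$. The gate denominators of $h_k$ are positive at these points. Hence $h_k(v_k)$ is defined and bounded, and $y_k$ has the same form. Induction on $k$ proves the claim for $\Theta$, and the same argument applies to $\Theta'$. □

**Lemma 2 (Continuation of identities).** *Let $R$ be a polynomial in $u$ and in the vectors $y_k,v_k$ of both tails. Suppose that $R=0$ in the frozen computation for all $x\in V$ and $z\in(0,\infty)^r$. Then, for every admissible $(w,z)$ and all large $t$, some pair of runs from $Y(t)$ and $Y'(t)$ satisfies $R=0$ with $u=tw$.*

*Proof.* Let $Z\subset(\mathbb C\setminus\{0\})^r$ be the set on which the denominators of $\hat f$ and $\hat g$ are nonzero. Let
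$$D=\{(x,s,z)\in V_{\mathbb C}\times\mathbb C\times Z:\ s^2=x\cdot x+\varepsilon,\ s\ne0\}.$$
Removing a proper analytic subset from a connected complex manifold leaves it connected. The quadric $s^2-x\cdot x=\varepsilon$ is a complex sphere of dimension $\dim V\ge1$, so it is smooth and connected. Thus $D$ is a connected complex manifold. With $u=x/s$, the maps $Y$ and $Y'$ are holomorphic on $D$. Call a point of $D$ *real* if $x\in V$, $s>0$ and $z\in(0,\infty)^r$.

We claim that the set $D^\circ\subset D$ on which all runs of both tails are defined is open and connected. Process the sublayers of the tails one at a time, and suppose that the claim holds for those processed so far. Locally, their runs are finitely many holomorphic branches, one for each choice of signs. The product of the next radicand over these branches does not depend on how they are labeled, so it is a single-valued holomorphic function. It is positive at real points. Removing its zero set therefore leaves a connected open set containing all real points. The same argument applies to the product of the next gate denominators over all branches, now including both new signs. This proves the claim.

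The product of $R$ over all pairs of runs is likewise holomorphic on $D^\circ$. It vanishes at every real point, because the factor with all square roots positive vanishes. Near a real point, $(x,z)$ are holomorphic coordinates, so the product vanishes on a neighborhood of that point. It therefore vanishes on all of $D^\circ$. By Lemma 1, the point $(x(t),s(t),z)$ lies in $D^\circ$ for large $t$, and one factor must vanish there. □

### A.2 Freezing the Gates

We use the following case of Ax (1971, Theorem 3).

**Ax's theorem.** *If real-analytic functions $\eta_1,\dots,\eta_a$ on $\mathbb R^m$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\eta_1,\dots,\eta_a,e^{\eta_1},\dots,e^{\eta_a})\ \ge\ a+\operatorname{rank}(\partial\eta_j/\partial x_k),$$
*where the rank is the generic rank of the Jacobian.*

**Lemma 3.** *Let $\eta_1,\dots,\eta_a,\eta$ be real-analytic on $\mathbb R^m$. Suppose that these functions and $e^\eta$ are algebraic over $\mathbb R(x,e^{\eta_1},\dots,e^{\eta_a})$. Then $\eta$ is a rational linear combination of the $\eta_j$ plus a constant.*

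*Proof.* Discarding an $\eta_j$ that is a rational combination of the others plus a constant does not change the algebraic closure of the field. We may thus assume that the $\eta_j$ are independent modulo constants. Suppose that they remain so together with $\eta$.

Append the functions $\lambda_1x_1,\dots,\lambda_mx_m$, with real $\lambda_k\neq0$ chosen to preserve independence. This is possible because each choice excludes only countably many values. The resulting family has $a+1+m$ members and Jacobian rank $m$. Ax's theorem gives transcendence degree at least $a+1+2m$. However, these functions and their exponentials are algebraic over the field generated by the $a+2m$ functions $x_k$, $e^{\lambda_kx_k}$ and $e^{\eta_j}$. This is a contradiction. □

**Lemma 4 (Freezing).** *If (2) holds, then $\Theta(Y)=\Theta'(Y')$ in the frozen computation for all $x\in V$ and $z\in(0,\infty)^r$.*

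*Proof.* Write $z_j=\exp(p_j(N(x))+c_j)$. The map $(x,c)\mapsto(x,z)$ is a bijection from $V\times\mathbb R^r$ onto $V\times(0,\infty)^r$. Every scalar in the frozen computation becomes a real-analytic function of $(x,c)$, and $c=0$ gives the original computation. Let $\rho$ be the ring homomorphism that restricts such a function to $c=0$.

Start with the ring $\mathbb R[x]$ of polynomials on $V$. Follow the computation and adjoin one function at a time, each of one of three kinds:

- **(a)** the square root or reciprocal of an everywhere positive element of the current ring;
- **(b)** one of $z_1,\dots,z_r$;
- **(c)** a function $e^q$, where $q$ is an exponent of a tail gate evaluated at the normalized input $v_k$ of its sublayer.

We first adjoin the functions needed to form $u$, then $z_1,\dots,z_r$, and then the rest in order of computation. In a step of kind (c), $q$ already belongs to the current ring. All these rings are integral domains, and the last one contains the coordinates of $\Theta(Y)-\Theta'(Y')$. By (2), these coordinates lie in the kernel of $\rho$. It therefore suffices to show that $\rho$ is injective on each ring.

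This is clear for $\mathbb R[x]$. Suppose that it holds for a ring $\mathcal A$, and let $\phi$ be the next function. We use two observations.

- **(I)** If $\phi$ is algebraic over the fraction field of $\mathcal A$, then $\rho$ is injective on $\mathcal A[\phi]$. Indeed, a nonzero $b\in\mathcal A[\phi]$ satisfies a polynomial equation over $\mathcal A$ with nonzero constant term. If $\rho(b)=0$, then $\rho$ kills this constant term, which is impossible.
- **(II)** If $\rho(\phi)$ is transcendental over the fraction field of $\rho(\mathcal A)$, then $\rho$ is injective on $\mathcal A[\phi]$. Indeed, $\rho(\sum_k b_k\phi^k)=0$ forces $\rho(b_k)=0$, and hence $b_k=0$, for all $k$.

Steps of kind (a) are covered by (I).

Consider a step of kind (b) or (c) that is not covered by (II). The ring $\rho(\mathcal A)$ contains the restrictions of the current exponent and of all earlier ones. It is algebraic over the field generated by $x$ and the restrictions of the earlier exponentials. By Lemma 3, the current exponent equals, at $c=0$, a rational combination of the earlier exponents plus a constant.

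For kind (b), this is impossible. The polynomials $p_j$ are independent over $\mathbb Q$ and have no constant term, and $N(V)$ is open in $V$.

For kind (c), we obtain rational numbers $\alpha_j,\beta_k$ and a real number $\kappa$ such that $\rho$ kills
$$R=q-\sum_k\beta_kq_k-\sum_j\alpha_jp_j(u)-\kappa,$$
where the $q_k$ are the earlier tail exponents. Since $R\in\mathcal A$, the induction hypothesis gives $R=0$ for all $(x,c)$, and hence for all $(x,z)$.

Apply Lemma 2 to $R$. The functions $q$ and $q_k$ are polynomials in normalized inputs of the tails, so Lemma 1 bounds them on every run. Thus $\sum_j\alpha_jp_j(tw)$ is bounded as $t\to\infty$ for a dense set of unit vectors $w$. A polynomial with this property and no constant term is zero. It follows that
$$q=\sum_k\beta_kq_k+\kappa\qquad\text{for all }(x,c).$$
Hence $e^q$ is algebraic over the fraction field of $\mathcal A$, and (I) applies. This completes the induction. □

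**Proof of Proposition 1.** By Lemma 4, we may apply Lemma 2 to each coordinate of $\Theta(Y)-\Theta'(Y')$. By Lemma 1, every run ends within a bounded distance of its starting point. Hence, for every admissible $(w,z)$, each coordinate of
$$Y(t)-Y'(t)=\hat f(tw,z)-\hat g(tw,z)$$
is bounded as $t\to\infty$. Each coordinate is a polynomial in $t$, so it is constant in $t$. By density, $\hat f(u,z)-\hat g(u,z)=b(z)$ for some function $b$.

Now fix a unit vector $w\in V$, take the real input $x=\tau w$ in Lemma 4, and let $\tau\to\infty$. All states stay within a bounded distance of $x$, so all normalized inputs tend to $w$. Writing $h_k$ and $h'_k$ for the gated maps of the two tails, we obtain
$$b(z)+\sum_kh_k(w)-\sum_kh'_k(w)=0.$$
Thus $b$ does not depend on $z$. □

### A.3 Unique Factorization

Restrict an attention branch (1) to $V^T$, where $V$ is a subspace. Define the following linear maps on $V$:
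$$\bar B=\sum_hB_h,\qquad \Lambda(U)=\sum_h\pi^h_{TT}(U)\,B_h.$$
When the context $u_1,\dots,u_{T-1}$ is fixed, the last row of the branch is a gated map of $u=u_T$. Its frozen form is affine in $u$. Substituting $z=e^{p(u)}$ in the coefficient of $u$ gives $\Lambda(U)$.

**Lemma 5 (Self-weights determine attention).** *If $\Lambda=0$ on $V^T$, then the branch vanishes on $V^T$.*

*Proof.* Since $\Lambda(0)=\bar B/T$, we have $\bar B=0$. The first row of the branch is $\bar Bu_1$. For $T=2$, the second row is $\Lambda u_2+(\bar B-\Lambda)u_1$. This settles the case $T\le2$.

Let $T\ge3$. Merge heads whose logits agree on $V^T$ by adding their matrices $B_h$, and delete heads with $B_h=0$ on $V$. Suppose that some head remains.

First assume that some remaining $A_{h,n}$ with $n\ge1$ is nonzero on $V\times V$. Put $u_{T-n}=tw$ and fix the other tokens near $0$. Then
$$\Lambda=\sum_h\frac{\beta_hB_h}{Z_h+e^{\alpha_ht}},\qquad \alpha_h=u_T^\top A_{h,n}w,\quad\beta_h>0.$$
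Here $Z_h$ is the sum of the other $T-1$ exponentials, so $Z_h>1$.

As a function of $w$ and the fixed tokens, the pair $(\alpha_h,Z_h)$ determines all logits of head $h$. To see this, set the fixed context tokens to zero and then vary one at a time. A generic choice therefore makes the pairs $(\alpha_h,Z_h)$ distinct and some $\alpha_h$ nonzero.

Take $h$ with $|\alpha_h|$ maximal. Its term has a pole at $t_*=(\log Z_h+i\pi)/\alpha_h$. If the term of a head $h'$ also has a pole there, then $\alpha_{h'}/\alpha_h$ is an odd integer, and hence is $\pm1$. The value $-1$ gives $Z_hZ_{h'}=1$, which is impossible. The value $1$ gives $Z_{h'}=Z_h$, so $h'=h$. Thus $\Lambda$ has a pole at $t_*$, contradicting $\Lambda=0$.

In the remaining case, only the self-logits can be nonzero. Taking $u_T=\sqrt t\,w$ gives
$$\Lambda=\sum_h\frac{e^{\alpha_ht}B_h}{T-1+e^{\alpha_ht}},\qquad\alpha_h=w^\top A_{h,0}w,$$
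with distinct $\alpha_h$ for generic $w$. The same pole argument excludes any nonzero $\alpha_h$. Hence there is only one head, and $\Lambda=B_h/T\ne0$. This is again a contradiction. □

**Proof of Theorem 1.** The stated conditions are sufficient because $N\circ\iota=\iota\circ N$.

For the converse, identify $\mathbb R^d$ with $V=\iota(\mathbb R^d)$. Extend the base branches to width $d'$ by first projecting their inputs onto $V$. By analyticity, $\Phi=\Psi$ on all of $V^T$. Call a branch *active* if it does not vanish on $V^T$.

*Step 1: if two Transformers agree on $V^T$ and their first branches $F$ and $G$ are active, then $F=G$ on $V^T$.*

Fix the first $T-1$ input tokens in $V$, and let $f$ and $g$ be the last rows of $F$ and $G$ as functions of $u_T$. By causality, the states of the first $T-1$ tokens at every depth are fixed real vectors. The last output token therefore gives an identity of the form (2).

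The frozen form of an active feed-forward branch is nonzero and vanishes at $u=0$, so it depends on $u$. For an active attention branch, Lemma 5 gives $\Lambda\not\equiv0$. Its frozen form thus depends on $u$ for all contexts outside a proper analytic subset. For such contexts, Proposition 1 shows that $\hat f-\hat g$ is constant. Analytic identities obtained for these contexts extend to all of $V^T$. There are three cases.

- *$T=1$, or both branches are feed-forward.* Then $f(0)=g(0)=0$, so $f=g$ and $F=G$.

- *Both are attention branches.* The coefficients of $u$ in $\hat f$ and $\hat g$ agree, so $\Lambda_F=\Lambda_G$. The difference $F-G$ is itself an attention branch, and Lemma 5 shows that it vanishes.

- *$T\ge2$ and the types differ.* By symmetry, let $F$ be the attention branch. The difference $F(U)_T-g(u_T)$ does not depend on $u_T$. At $u_T=0$ the attention in the last row is uniform, so
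$$F(U)_T-g(u_T)=\frac1T\bar B(u_1+\dots+u_{T-1}).$$
Setting every $u_j=u$ gives $g(u)=\bar Bu/T$. Since $G$ is active, $\bar B\ne0$ on $V$. Both branches are therefore active on the first token alone. Applying the case $T=1$ to that token gives $g(u)=\bar Bu$, a contradiction.

*Step 2: a Transformer whose first branch $F$ is active is not the identity on $V^T$.*

Suppose that it is. Append a sublayer whose branch is $H(U)=U$, which is a feed-forward branch. The result agrees with $S_H$ on $V^T$, so Step 1 gives $F=H$ there. Appending $S_{2H}$ instead gives $F=2H$, a contradiction.

*Step 3: induction on $L$.*

Inactive sublayers at the start of $\Psi$ fix $V^T$ pointwise, so we may remove them. If $L=0$, Step 2 shows that no sublayer remains.

If $L\ge1$, Step 2 shows that some sublayer of $\Psi$ remains. By Step 1, the first remaining branch equals $F_1$ on $V^T$. The map $S_{F_1}:V^T\to V^T$ is a bounded continuous perturbation of the identity, so it is surjective by Brouwer's fixed-point theorem. After removing this common first sublayer, the two networks therefore still agree on $V^T$. The induction hypothesis completes the proof. □

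### A.4 Proofs of the Corollaries

**Proof of Corollary 1.** Apply Theorem 1 with $\iota=\mathrm{id}$. The three consequences follow by comparing the lists of nonzero branches. □

**Proof of Corollary 2.** By analyticity, the predictions agree for all $X$. Equal softmax outputs have equal centered logits. Since the readout of $\Psi$ is faithful, there is a fixed matrix $A$ such that $N(\Psi(\iota X)_i)=A\,N(\Phi(X)_i)$ for all $X$ and $i$. Take $X=(\tau w,\dots,\tau w)$ with $\|w\|=1$ and let $\tau\to\infty$. This gives $\iota w=Aw$, so $A=\iota$. Since $N$ is injective, $\Psi(\iota X)=\iota\Phi(X)$. □

**Proof of Corollary 3.** The networks are definable, jointly in weights and inputs, in the real exponential field. This structure is o-minimal (Wilkie, 1996). Consider the definable set of tuples $(\theta,X^1,\dots,X^{P+1})$ such that the weights $\theta$ are not lossless but the two models agree at every $X^j$.

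For each such $\theta$, the models agree only on a proper analytic subset of inputs, which has dimension at most $Td-1$. By the fiber-dimension theorem (van den Dries, 1998, Chapter 4), the set of tuples has dimension at most
$$P+(P+1)(Td-1)=(P+1)Td-1.$$
Its projection to the space of input tuples therefore has measure zero. This proves the first statement.

For the second statement, let $a(\theta)$ be the displayed integral and let $b(\theta)$ be the product of the costs of all alignments. Both functions are real-analytic in $\theta$. By Theorem 1, $b$ vanishes wherever $a$ does. The Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4) states that, for two such functions on a closed ball, $|b|\le C'|a|^{\alpha'}$ for some $C',\alpha'>0$. If there are $J$ alignments, the smallest cost is at most $b^{1/J}$. □

**Proof of Corollary 4.** The first token attends only to itself, so each attention branch acts on it by the linear map $\bar B$.

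The routing decisions and ReLU signs of the first token are locally constant on a dense open subset of $\mathcal U$. This follows by induction over sublayers. On a ball where all earlier decisions are constant, each pre-activation and each difference of router scores is analytic. It is therefore either identically zero or nonzero on a dense open subset.

Near a point where all decisions are locally constant, fix these decisions. On the first token, both models then coincide with Transformers of the class in Section 2 with $T=1$. These Transformers agree on an open set, so Theorem 1 gives the claim. □
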